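# Depth limits for latent space models of nested multiplex networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks on a common node set are often collected in nested groups, such as scans within subjects, subjects within sites, and sites within studies. The GroupMultiNeSS model of Kagan et al. (2025) gives each group its own low-rank component and extends naturally to such hierarchies. We ask how deep the hierarchy can be before the structure shared by all networks is lost. For Gaussian edges, the answer is governed by an *effective number of layers* $N$, given by an explicit recursion over the tree of groups. On every tree, under a signal strength condition, the minimax squared error for linear contrasts of the shared component is of order $\sigma^2/N$. With $h$ levels, $b$ subgroups per group, components of rank $d$, and cosines at most $s$ between sibling latent spaces, the minimax squared Frobenius error on $n$ nodes is of order

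$$
\sigma^2d\Bigl(\frac{n}{b^h}+\frac{d}{\beta^h}\Bigr),\qquad \beta=(b-1)(1-s).
$$

The oracle rate therefore ends at an explicit depth. Beyond that depth the error keeps decreasing if $\beta>1$. If $\beta<1$ it increases exponentially, although the model remains identifiable and the number of layers keeps growing. In this case we determine, to first order, the depth at which recovery becomes impossible. The rates are attained by a non-iterative spectral algorithm.

## 1 Introduction

Studies of brain connectivity and of other multiplex networks usually have a sampling design, and networks that are close in the design tend to resemble each other. Latent space models express this by adding low-rank components. The MultiNeSS model (MacDonald et al., 2022) has one shared component and one component per layer, and Tian et al. (2024) developed efficient estimators for it under general edge distributions. Kagan et al. (2025) added a level of group components. They proved that, when the latent spaces are nearly orthogonal and the groups are not too large, each component can be estimated as accurately as if the others were known. They also noted that their bottom-up procedure extends to nested groups, but did not study how accuracy depends on the depth.

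Related questions arise for multi-view data. Angle-based JIVE (Feng et al., 2018) finds a shared subspace by averaging estimated projectors. Yang and Ma (2025) proved minimax bounds for this problem, including a term that grows as the individual subspaces align. Li and Lyu (2025) studied weighting and second-order bias, and Song et al. (2026) proposed a bias correction. These results concern a single level of aggregation. Methods for partially shared structure (Gaynanova and Li, 2019; Yi et al., 2023) allow richer patterns, but we know of no minimax theory that follows the error through many levels.

Here we show that the losses incurred at different levels multiply. To see the mechanism, let the shared component be $xx^\top$ and let one group have component $yy^\top$, with $x,y$ orthonormal. Rotating $x$ and $y$ in their plane leaves $xx^\top+yy^\top$ unchanged, so that group carries no information about the rotation. Each remaining group can lose a subgroup in the same way, and so on down the tree. We compute the worst possible loss on an arbitrary tree, and construct an estimator that loses no more, up to constants. The resulting threshold $(b-1)(1-s)=1$ resembles the Kesten–Stigum threshold for broadcasting on trees (Kesten and Stigum, 1966; Evans et al., 2000). There information is destroyed by random errors along the edges, whereas here it is absorbed by nuisance parameters.

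Section 2 introduces the model and the effective number of layers. Section 3 describes the estimator, and Section 4 gives the lower and upper bounds. Section 5 derives the phase transition for regular hierarchies, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 A model for nested multiplex networks

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $X^+$ for the Moore–Penrose inverse. The hierarchy is a known tree with root $o$, whose $M$ leaves all have depth $h\ge1$. An internal vertex $v$ has $b_v\ge2$ children, and $b=\max_v b_v$. Sums and products over $c$ run over the children of $v$. We write $u\preceq v$ if $u$ lies on the path from $o$ to $v$. Leaves have height $0$ and the root has height $h$.

### 2.1 A nested latent space structure

Each vertex $v$ carries a real symmetric $n\times n$ matrix $Q_v$, possibly indefinite. The shared component is $S=Q_o$. With $T_v=\sum_{u\preceq v}Q_u$, we observe

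$$
A_\ell=T_\ell+E_\ell \qquad\text{for every leaf }\ell ,
$$

where $E_\ell$ is symmetric and the entries $E_{\ell,ij}$, $i\le j$, are independent $\mathcal N(0,\sigma^2)$, also across leaves. Gaussian MultiNeSS is the case $h=1$, and Gaussian GroupMultiNeSS is the case $h=2$.

Let $\Pi_v$ be the orthogonal projector onto $\operatorname{col}(T_v)$, and let $Z_v=I-\Pi_v$. Fix $\lambda>0$, $\kappa\ge1$, ranks $d_0,d\ge1$, and numbers $s_v\in[0,1)$. The first assumption concerns one layer at a time.

**Assumption 1.** We have $\operatorname{rank}S=d_0$, $\|S\|_2\le\kappa\lambda$, and $\operatorname{rank}Q_v\le d$ for $v\ne o$. For every leaf $\ell$, the spaces $\operatorname{col}(Q_u)$, $u\preceq\ell$, are linearly independent, and the nonzero eigenvalues of $T_\ell$ have modulus at least $\lambda$.

For a child $c$ of $v$, the matrix $D_c=\Pi_c-\Pi_v$ then projects onto the directions that $c$ adds to its parent. The second assumption separates siblings.

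**Assumption 2.** Any two children $c\ne c'$ of $v$ satisfy $\|D_cD_{c'}\|_2\le s_v$.

Let $\mathcal F$ be the class of parameters satisfying both assumptions. If the components along each path are orthogonal, then $\|D_cD_{c'}\|_2$ is the cosine between $\operatorname{col}(Q_c)$ and $\operatorname{col}(Q_{c'})$. In that case $s_v$ plays the role of $s_{w,w}$ and $s^{(k)}_{u,u}$ in Kagan et al. (2025).

### 2.2 The effective number of layers

Set $N_\ell=1$ at the leaves. At an internal vertex $v$, let $\gamma_v$ be the largest eigenvalue of the $b_v\times b_v$ matrix $\Omega_v$ with diagonal entries $N_c$ and off-diagonal entries $s_v\sqrt{N_cN_{c'}}$. Define

$$
N_v=\sum_cN_c-\gamma_v,\qquad N=N_o. \tag{1}
$$

Since $\Omega_v$ is positive definite with trace $\sum_cN_c$, we have $N_v>0$. If $s_v=0$, the recursion discards the largest child and adds up the others. If the children have equal $N_c$, then $N_v=(b_v-1)(1-s_v)N_c$.

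We also need weights $w_c$, gaps $g_v$, and weighted sample sizes $\tilde M_v$:

$$
w_c=\frac{N_c}{\sum_{c'}N_{c'}},\qquad g_v=\frac{N_v}{\sum_cN_c},\qquad \frac1{\tilde M_v}=\sum_c\frac{w_c^2}{\tilde M_c},
$$

with $\tilde M_\ell=1$ and $\tilde M=\tilde M_o$. These definitions, with $\gamma_v\ge\max_cN_c$, give

$$
\frac{w_c}{N_c}=\frac{g_v}{N_v},\qquad \sum_c\frac{w_c^2}{N_c}=\frac{g_v}{N_v},\qquad 1-g_v\ge\frac1b. \tag{2}
$$

By induction and the Cauchy–Schwarz inequality, $N\le\tilde M\le M$. If $b_v$ and $s_v$ depend only on the height of $v$, then $\tilde M=M$.

### 2.3 Identifiability

The model is identifiable at every depth.

**Proposition 2.1.** *For parameters in $\mathcal F$ and every internal vertex $v$, the following hold.*

1. *The matrix $J_v=\sum_cw_cD_c$ satisfies $\|J_v\|_2\le1-g_v$ and $\|J_v\|_F^2\le(1-g_v)d$.*
2. *The matrix $B_v=\sum_cw_cZ_c=Z_v-J_v$ has kernel $\operatorname{col}(T_v)$, and its other eigenvalues lie in $[g_v,1]$.*
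3. *For every leaf $\ell\succeq v$, we have $T_v^+=\Pi_vT_\ell^+\Pi_v$.*

*Consequently, the matrices $T_\ell$ determine all the components $Q_v$.*

## 3 Fitting the nested model

Proposition 2.1 suggests estimating the projectors from the leaves upward. Each step is an angle-based intersection, as in Feng et al. (2018). The difficulty is that estimated projectors are biased, and bias does not average out over subtrees.

We handle this with a device from measurement error models (Stefanski, 1989; Novick and Stefanski, 2002). After adding independent *imaginary* noise of the same variance, the total noise is invariant under multiplication by $e^{\mathrm i\theta}$. By the mean value property, holomorphic functions of the data are then unbiased on a suitable event. Since compositions of holomorphic maps are holomorphic, one randomization at the leaves removes the bias at all levels.

For a complex matrix $X$ and $g>0$, define

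$$
\mathsf P_g(X)=\frac1{2\pi\mathrm i}\oint_{|z|=g/2}(zI-X)^{-1}dz,\qquad
\mathsf I_g(X)=-\frac1{2\pi\mathrm i}\oint_{|z|=g/2}(zI-X)^{-1}\frac{dz}{z}.
$$

The first is the spectral projector for the eigenvalues inside the circle. The second inverts the eigenvalues outside it and annihilates the rest. Both are set to zero if an eigenvalue lies on the circle.

**Algorithm 1** (input: the layers, $\sigma$, $\lambda$, $\kappa$, and the $s_v$).

- **Stage I.** For each leaf, draw an independent copy $E'_\ell$ of the noise and put $\tilde A_\ell=A_\ell+\mathrm iE'_\ell$. Set $\hat\Pi_\ell=I-\mathsf P_\lambda(\tilde A_\ell)$ and $\hat\Psi=M^{-1}\sum_\ell\mathsf I_\lambda(\tilde A_\ell)$.
- **Stage II.** Moving up the tree, set $\hat\Pi_v=\mathsf P_{g_v}\bigl(I-\sum_cw_c\hat\Pi_c\bigr)$.
- **Stage III.** Set $\tilde S=\mathsf I_{1/(\kappa\lambda)}(\hat\Pi_o\hat\Psi\hat\Pi_o)$. Return $\hat S=\operatorname{Re}\tilde S$ if $\|\tilde S\|_2\le2\kappa\lambda$, and $\hat S=0$ otherwise.

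The algorithm uses $O(M)$ spectral decompositions. It needs neither the ranks nor an initializer.

## 4 Minimax results

We consider the Frobenius risk and the risk for linear contrasts,

$$
\mathcal R_F=\inf_{\hat S}\sup_{\mathcal F}\mathbb E\|\hat S-S\|_F^2,\qquad
\mathcal R_L=\inf_{\hat S}\sup_{\mathcal F}\sup_{\|\Phi\|_F\le1}\mathbb E\langle\Phi,\hat S-S\rangle^2 .
$$

The average connectivity between two brain systems is an example of a contrast. If all other components were known, the two rates would be $\sigma^2d_0n/M$ and $\sigma^2/M$. We call these the oracle rates. Throughout this section, $C,c_0,c_1$ are positive universal constants.

**Theorem 4.1 (Lower bound).** *If $n\ge2(d_0+hbd)$, then*

$$
\mathcal R_L\ge c_1\min\Bigl\{\frac{\sigma^2}N,\lambda^2\Bigr\},\qquad
\mathcal R_F\ge c_1\min\Bigl\{\frac{\sigma^2d_0n}M,\lambda^2d_0\Bigr\}+c_1\min\Bigl\{\frac{\sigma^2d_0d}N,\lambda^2(d_0\wedge d)\Bigr\}.
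$$

*If moreover $d_0=d$, then $\mathcal F$ contains two models whose shared components have orthogonal column spaces and whose laws are within total variation distance $(\lambda/\sigma)\sqrt{2dN}$. These statements remain true on the subclass in which every component is $\lambda$ times a projector and the components along each path are orthogonal.*

Thus the loss is not caused by ill-conditioned layers. For the upper bound we need a signal strength condition. Put

$$
t=d_0+hd+\log(nM\lambda/\sigma),\qquad \rho_v=\frac\sigma\lambda\Bigl(\sqrt{n/\tilde M_v}+\sqrt{t/N_v}\Bigr).
$$

**Assumption 3.** We have $\lambda\ge\sigma$ and

$$
\rho_o+\sum_{j=1}^h\max\bigl\{\rho_c/g_v^2:\ v\text{ of height }j,\ c\text{ a child of }v\bigr\}\le c_0/\kappa .
$$

**Theorem 4.2 (Upper bound).** *Under Assumption 3, the output of Algorithm 1 satisfies, uniformly over $\mathcal F$ and $\|\Phi\|_F\le1$,*

$$
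\mathbb E\langle\Phi,\hat S-S\rangle^2\le\frac{C\kappa^4\sigma^2}{N},\qquad
\mathbb E\|\hat S-S\|_F^2\le C\kappa^4\sigma^2d_0\Bigl(\frac n{\tilde M}+\min\{h,4b\}\frac dN\Bigr).
$$

Under Assumption 3, each minimum in Theorem 4.1 equals its first entry. So, for bounded $\kappa$ and under the conditions of both theorems, $\mathcal R_L\asymp\sigma^2/N$ on every tree, with constants that do not depend on the tree. The Frobenius bounds match when $\tilde M\asymp M$ and either $h$ or $b$ is bounded.

**Remark 1.** Take $h=2$, groups of comparable sizes, and a fixed $s_v=s$. Then $N\asymp\tilde M\asymp M$, and the oracle rates hold once $\lambda/\sigma$ exceeds a constant multiple of $\sqrt{n+\log M}$. The cosines need not vanish, and the group sizes need not be bounded by $\lambda/(\sigma\sqrt n)$, as in Corollary 4.1 of Kagan et al. (2025). At this depth the loss is only a constant factor.

**Remark 2.** Theorem 4.2 also applies to the subtree below any internal vertex $v$, with $T_v$ as the shared component and $\kappa\ge\|T_v\|_2/\lambda$. Sibling differences satisfy $Q_c-Q_{c'}=T_c-T_{c'}$. When Assumption 3 holds on both subtrees, contrasts between two sibling groups can therefore be estimated with squared error $O(\kappa^4\sigma^2(N_c^{-1}+N_{c'}^{-1}))$.

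## 5 Regular hierarchies

Now let $b_v=b$, $s_v=s$ and $d_0=d$, so that $M=b^h$ and $N=\beta^h$ with $\beta=(b-1)(1-s)$. Constants in this section may depend on $b,s,\kappa$, but not on $h,n,d,\lambda,\sigma$.

**Corollary 5.1.** *Suppose that $n\ge2d(1+bh)$, $\lambda\ge\sigma$, and*

$$
\lambda\ge C\sigma\Bigl(\sqrt n+\sqrt t\,\sum_{j=0}^h\beta^{-j/2}\Bigr). \tag{3}
$$

*Then, with $h_*=\log(n/d)/\log(b/\beta)$,*

$$
\mathcal R_F\asymp\sigma^2d\Bigl(\frac n{b^h}+\frac d{\beta^h}\Bigr)=\frac{\sigma^2dn}{M}\Bigl(1+(b/\beta)^{h-h_*}\Bigr).
$$

*If $\beta>1$, condition (3) can be replaced by $\lambda\ge C\sigma\sqrt n$.*

The oracle rate thus holds exactly when $h\le h_*+O(1)$. Beyond this depth there are three regimes.

| Regime | Order of $\mathcal R_F$ for $h\ge h_*$ | Effect of another level |
|---|---|---|
| $\beta>1$ | $\sigma^2d^2M^{-\log_b\beta}$ | Helps, but less than in the oracle rate |
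| $\beta=1$ | $\sigma^2d^2$ | Leaves the rate unchanged |
| $\beta<1$ | $\sigma^2d^2(1/\beta)^h$ | Hurts |

Binary hierarchies have $\beta=1-s\le1$, so they never fall in the first regime, even with orthogonal siblings. The depth $h_*$ can be small. For $n=116$ brain regions, $d=3$, $b=2$ and $s=0.3$, it is about $3.5$.

When $\beta<1$, the error eventually reaches the size of the signal. The next result locates that point under the scaling $\lambda=n^\tau$ of Kagan et al. (2025).

**Corollary 5.2.** *Fix $d$, $\sigma$, $\tau>1/2$ and $\beta<1$. Let $\lambda=n^\tau$ and $h/\log n\to\alpha\in(0,\infty)$.*

1. *If $\alpha<2\tau/\log(1/\beta)$, then the relative Frobenius error of Algorithm 1 tends to zero in mean square, uniformly over $\mathcal F$.*
2. *If $\alpha>2\tau/\log(1/\beta)$, then $\mathcal F$ contains two models whose shared latent spaces are orthogonal and whose total variation distance tends to zero.*

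## 6 Discussion

In a nested design, identifiability and the number of layers do not determine how well the shared structure can be estimated. The relevant sample size is $N$, which can be computed in advance from the tree and bounds on the cosines.

This is a worst-case statement, and the loss requires overlaps that line up across levels. Suppose instead that $\|M^{-1}\sum_\ell(\Pi_\ell-\Pi_o)\|_2\le1-g$ for a constant $g>0$. The proof of Theorem 4.2 uses Assumption 2 only through Proposition 2.1. It therefore applies to the flattened tree, with rank $hd$ and $N=gM$, and gives the oracle rates when $hd\le n$.

Our estimator needs Gaussian noise of known variance, and valid values of $\lambda$, $\kappa$ and $s_v$. We have not treated binary edges or nonlinear links. On strongly unbalanced trees, the Frobenius bounds can differ through $\tilde M$ versus $M$, although the bounds for contrasts still match.

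## A Proofs

The technical Lemmas A.1–A.3 are stated and proved in Section A.5.

### A.1 Section 2 proofs (Identifiability)

*Proof of Proposition 2.1.* Linear independence gives $\operatorname{col}(T_v)=\bigoplus_{u\preceq v}\operatorname{col}(Q_u)$. Hence $D_c$ is a projector of rank at most $d$, orthogonal to $\Pi_v$.

The matrix $\sum_cN_cD_c$ has the same norm as the block matrix $[\sqrt{N_cN_{c'}}D_cD_{c'}]_{c,c'}$. The norms of these blocks are at most the entries of $\Omega_v$, so this norm is at most $\gamma_v$. Thus $\|J_v\|_2\le1-g_v$. Since $J_v$ is positive semidefinite with trace at most $d$, part 1 follows. Part 2 follows because $J_v=Z_vJ_vZ_v$.

Part 3 is a standard consequence of rank additivity (see Marsaglia and Styan, 1974). Let $X_1$ and $X_2$ be orthonormal bases of the column spaces of $T_v$ and $T_\ell-T_v$. Then $X=[X_1\ X_2]$ has full column rank, and $T_\ell=X\Lambda X^\top$ with $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ invertible. Therefore $X^\top T_\ell^+X=\Lambda^{-1}$, and $\Pi_vT_\ell^+\Pi_v=X_1\Lambda_1^{-1}X_1^\top=T_v^+$.

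Part 2 determines every $\Pi_v$ recursively. Part 3 then determines every $T_v$, and hence every $Q_v$. ∎

### A.2 Section 4 proofs (Lower bound)

*Proof of Theorem 4.1.* We construct a family in which the geometry at each vertex is fixed, while a perturbation of the root contracts as it descends.

**The geometry at a vertex.** Choose unit vectors $a_c\in\mathbb R^{b_v}$ with pairwise inner products $s_v$. The matrix $\sum_cN_ca_ca_c^\top$ has the same eigenvalues as $\Omega_v$. Choose coordinates so that $e_1$ is a leading eigenvector, and write

$$
a_c=p_ce_1+q_cf_c,\qquad p_c^2+q_c^2=1,
$$

with $f_c$ a unit vector orthogonal to $e_1$. Then $\sum_cN_cp_c^2=\gamma_v$, so $\sum_cN_cq_c^2=N_v$. Induction up the tree gives

$$
\sum_\ell\ \prod_{o\prec u\preceq\ell}q_u^2=N. \tag{4}
$$

Take mutually orthogonal subspaces $\mathcal A,\mathcal B_1,\dots,\mathcal B_h$ of $\mathbb R^n$, with $\dim\mathcal A=d_0+d$ and $\dim\mathcal B_j=(b-1)d$. For $v$ of height $j$, embed $e_1^\perp\otimes\mathbb R^d$ isometrically in $\mathcal B_j$. Let $F_c\in\mathbb R^{n\times d}$ be the image of $f_c\otimes I_d$, so that $F_c^\top F_{c'}=\langle f_c,f_{c'}\rangle I_d$.

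**The first family.** Let $Y$ be any orthonormal $d$-frame in $\mathcal A$, and let $P_{\mathcal A}$ be the projector onto $\mathcal A$. Set $Y_o=Y$ and $S=\lambda(P_{\mathcal A}-YY^\top)$. For each child $c$ of $v$, define

$$
U_c=p_cY_v+q_cF_c,\qquad Y_c=q_cY_v-p_cF_c,\qquad Q_c=\lambda U_cU_c^\top .
$$

The frames $Y_v$ and $F_c$ are orthogonal. Hence $[U_c\ Y_c]$ is orthonormal and $U_cU_c^\top+Y_cY_c^\top=Y_vY_v^\top+F_cF_c^\top$. By induction,

$$
T_v=\lambda\Bigl(P_{\mathcal A}+\sum_{o\prec u\preceq v}F_uF_u^\top-Y_vY_v^\top\Bigr). \tag{5}
$$

The first two terms in the parentheses sum to a projector whose range contains $\operatorname{col}(Y_v)$. So $T_v/\lambda$ is a projector, and it annihilates $Y_v$, $F_c$ and $U_c$. Also $U_c^\top U_{c'}=\langle a_c,a_{c'}\rangle I_d=s_vI_d$ for distinct siblings. The model therefore belongs to the stated subclass of $\mathcal F$.

For two frames $Y$ and $Y'$, the recursion gives $Y_\ell-Y'_\ell=\bigl(\prod_{o\prec u\preceq\ell}q_u\bigr)(Y-Y')$. By (5), $\|T_\ell-T_\ell'\|_F\le2\lambda\|Y_\ell-Y'_\ell\|_F$. Using (4),

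$$
\operatorname{KL}(\mathbb P_Y,\mathbb P_{Y'})\le\frac1{2\sigma^2}\sum_\ell\|T_\ell-T'_\ell\|_F^2\le\frac{2N\lambda^2}{\sigma^2}\|Y-Y'\|_F^2 .
$$

Lemma A.3 with $(k,m,\nu)=(d,d_0,N)$ gives both bounds involving $N$. If $d_0=d$, take $Y'\perp Y$. Then $S=\lambda Y'Y'^\top$ and $S'=\lambda YY^\top$. Since $\|Y-Y'\|_F^2=2d$, Pinsker's inequality gives the total variation bound.

**The second family.** Fix $Y$ and all components except $S$. Let $S=\lambda VV^\top$, where $V$ is any orthonormal $d_0$-frame orthogonal to $\operatorname{col}(Y)$ and to all the $\mathcal B_j$. These models lie in the same subclass, and $T_\ell-T'_\ell=S-S'$ at every leaf. Lemma A.3 applies with $k=d_0$, $m\ge n-hbd-d_0\ge n/2$ and $\nu=M$. This gives the remaining term. ∎

**Remark 3.** Different branches reuse the same directions in this construction, but that is not essential. In the regular case we may take $p_c=\sqrt\mu$ with $\mu=(1+(b-1)s)/b$, and $\langle f_c,f_{c'}\rangle=-1/(b-1)$. Enlarge each $\mathcal B_j$ to dimension $\lfloor n/(2h)\rfloor$, and choose the embeddings independently and uniformly. By a standard net argument, with positive probability any two embedded spaces have cosine at most $\varepsilon=C\sqrt{h(bd+\log M)/n}$.

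For siblings, $\|U_c^\top Y_{c'}\|_2\le\sqrt\mu\,b/(b-1)$. For $u$ strictly below $c$, the frame $U_u$ is $Y_c$ times a coefficient of size at most $\sqrt\mu$, plus a combination of frames $F_w$ whose squared coefficients sum to at most one. It follows that *any* two components in the tree have cosine at most $s+1/(b-1)+\varepsilon$. The bounds involving $N$ are unchanged.

### A.3 Section 4 proofs (Upper bound)

*Proof of Theorem 4.2.* Put $W_\ell=E_\ell+\mathrm iE'_\ell$. We regard $\Delta_v=\hat\Pi_v-\Pi_v$ as a function of $W=(W_\ell)_{\ell\succeq v}$, with norm $|W|=(\sum_\ell\|W_\ell\|_F^2)^{1/2}$. By Proposition 2.1, $\Delta_v(0)=0$. Each $\hat\Pi_v$ is complex symmetric and idempotent.

Let $r_v=C_0\rho_v$, where $C_0\ge1600$ is a universal constant fixed in Step 3. Let $\epsilon_j$ be the maximum of $r_c/g_v^2$ over vertices $v$ of height $j$ and their children $c$. With $c_0=1/(100C_0)$, Assumption 3 reads

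$$
r_o+\sum_{j=1}^h\epsilon_j\le\frac1{100\kappa}. \tag{6}
$$

In particular $r_\ell\le\epsilon_1\le1/100$. For leaves, define $G_\ell=G_\ell^-=\{\|W_\ell\|_2\le\lambda r_\ell/8\}$. For internal vertices, define

$$
G_v^-=\prod_cG_c,\qquad G_v=\bigl\{W\in G_v^-:\ \|\Delta_v(zW)\|_2\le r_v\text{ for all }|z|\le1\bigr\}.
$$

By Lemma A.1(a), $\|\Delta_\ell\|_2\le r_\ell$ on $G_\ell$. For $v$ of height $j\ge1$, write $\bar\Delta=\sum_cw_c\Delta_c$, so that $\hat\Pi_v=\mathsf P_{g_v}(B_v-\bar\Delta)$. On $G_v^-$ we have $\|\bar\Delta\|_2\le\epsilon_jg_v^2\le g_v/4$. Lemma A.1 then gives $\|\Delta_v\|_2\le8\epsilon_j\le1/2$ and

$$
\Delta_v=B_v^+\bar\Delta\Pi_v+\Pi_v\bar\Delta B_v^++\operatorname{Rem}(-\bar\Delta). \tag{7}
$$

By induction, $\Delta_v$ is holomorphic near $G_v^-$. The sets $G_v$ and $G_v^-$ are compact and *balanced*, meaning closed under multiplication by any complex $z$ with $|z|\le1$.

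**Step 1: Lipschitz constants.** We claim that for $v$ of height $j$ and $W,W'\in G_v^-$,

$$
\|\Delta_v(W)-\Delta_v(W')\|_F\le\frac{L_j}{\lambda\sqrt{N_v}}|W-W'|,\qquad L_j=8\prod_{i\le j}(1+28\epsilon_i)\le11. \tag{8}
$$

For leaves this is Lemma A.1(a). For internal $v$, put $H_c=\Delta_c(W)-\Delta_c(W')$ and $\eta^2=\sum_cN_c\|H_c\|_F^2$. The induction hypothesis gives $\eta\le L_{j-1}|W-W'|/\lambda$. By (2) and Cauchy–Schwarz,

$$
\sum_cw_c\|H_c\|_F\le\eta/\sqrt{N_v}. \tag{9}
$$

Take the difference of (7) at $W$ and $W'$, and split $H_c\Pi_v=Z_cH_c\Pi_v+\Pi_cH_c\Pi_v$. This produces three contributions.

The main one is $X+X^\top$, where $X=B_v^+\sum_cw_cZ_cH_c\Pi_v$. The block row $\mathbf L=[N_c^{-1/2}w_cB_v^+Z_c]_c$ satisfies, by (2),

$$
\mathbf L\mathbf L^\top=\frac{g_v}{N_v}B_v^+B_vB_v^+\preceq\frac1{N_v}I .
$$

The matrices $X$ and $X^\top$ occupy orthogonal blocks. Since $H_c$ is symmetric and $\Pi_v=\Pi_c\Pi_v$, we also have $2\|Z_cH_c\Pi_v\|_F^2\le\|H_c\|_F^2$. Hence

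$$
\|X+X^\top\|_F^2=2\|X\|_F^2\le\frac2{N_v}\sum_cN_c\|Z_cH_c\Pi_v\|_F^2\le\frac{\eta^2}{N_v}.
$$

Next, Lemma A.1(c) gives $\Pi_c\Delta_c\Pi_c=-\Pi_c\Delta_c^2\Pi_c$, so $\|\Pi_cH_c\Pi_v\|_F\le2r_c\|H_c\|_F$. By (9), these terms and their transposes contribute at most $4\epsilon_j\eta/\sqrt{N_v}$. Finally, by Lemma A.1(b) and (9), the remainders contribute at most $24\epsilon_j\eta/\sqrt{N_v}$. Adding the three bounds proves (8).

**Step 2: Second moments.** For a random vector $y$, write $\|y\|_{(v)}=(\mathbb E[\|y\|_2^2\mathbf 1_{G_v^-}])^{1/2}$. Fix a complex unit vector $x$ with $\Pi_vx=x$. Applying Lemma A.2(a) and (8) to each coordinate gives, for any fixed matrix $J$,

$$
\|J\Delta_vx\|_{(v)}\le\frac{22\sigma}{\lambda\sqrt{N_v}}\|J\|_F. \tag{10}
$$

With $\xi_j=\min\{j,4b\}$, we claim that

$$
\|\Delta_vx\|_{(v)}\le\frac{22\sigma}\lambda\prod_{i\le j}(1+8\epsilon_i)\Bigl(\sqrt{n/\tilde M_v}+\sqrt{\xi_jd/N_v}\Bigr). \tag{11}
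$$

For leaves this is (10) with $J=I$. For internal $v$, equation (7) gives $\Delta_vx=B_v^+\bar\Delta x+\operatorname{Rem}(-\bar\Delta)x$. Substituting $B_v^+=Z_v+J_vB_v^+$ yields

$$
\Delta_vx=Z_v\bar\Delta x+J_v\Delta_vx+(I-J_v)\operatorname{Rem}(-\bar\Delta)x .
$$

By Lemma A.1(b), the first and third terms together have norm at most $(1+8\epsilon_j)\|\bar\Delta x\|_2$.

The subtrees are independent, and $\mathbb E[\Delta_c\mathbf 1_{G_c}]=0$ by Lemma A.2(a). The cross terms in $\|\bar\Delta x\|_{(v)}^2$ therefore vanish. Bounding the middle term by (10) and Proposition 2.1, we obtain

$$
\|\Delta_vx\|_{(v)}\le(1+8\epsilon_j)\Bigl(\sum_cw_c^2\|\Delta_cx\|_{(c)}^2\Bigr)^{1/2}+\frac{22\sigma}\lambda\sqrt{\frac{(1-g_v)d}{N_v}} .
$$

Since $\Pi_cx=x$, the induction hypothesis applies to the children. By Minkowski's inequality and (2), claim (11) follows once we check that

$$
\sqrt{g_v\xi_{j-1}}+\sqrt{1-g_v}\le\sqrt{\xi_j}.
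$$

The left side is at most $\sqrt{\xi_{j-1}+1}\le\sqrt j$ by Cauchy–Schwarz. It is also at most $\sqrt{4b}$, because (2) gives $\sqrt{1-g_v}\le\sqrt b\,(1-g_v)\le\sqrt{4b}\,(1-\sqrt{g_v})$. This proves (11). Since $\xi_jd\le t$, it implies $\|\Delta_vx\|_{(v)}\le24\rho_v$.

**Step 3: Probability of the good event.** We show by induction that each vertex adds at most $e^{-5t}$ to the failure probability. There are fewer than $2M\le2e^t$ vertices, and $t\ge2$. So the induction hypothesis gives $\mathbb P(G_v^-)\ge1-2e^{-4t}\ge1/2$.

For leaves, we use the bound $\mathbb P\{\|E_\ell\|_2>C\sigma(\sqrt n+\sqrt y)\}\le4e^{-y}$ (Vershynin, 2018, Section 4.4). It gives $\mathbb P(G_\ell^c)\le e^{-5t}$ when $C_0$ is large enough.

Let $v$ be internal. By the maximum principle, it suffices to bound $\|\Delta_v(zW)\|_2$ for $|z|=1$. On $G_v^-$ we have $|W|\le\lambda\sqrt{nM}/8$. By (8), replacing the circle by a net of mesh $\sigma/(\lambda\sqrt{nM})$ costs at most $2\rho_v$. Such a net needs at most $8e^t$ points.

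Take also a $1/2$-net of the unit sphere in the complex range of $\Pi_v$. It needs at most $25^t$ points, because $\operatorname{rank}\Pi_v\le t$. By Lemma A.1(c), $\|\Delta_v\|_2\le8\max_x\|\Delta_vx\|_2$ over this net.

For each pair $(z,x)$ in the two nets, $zW$ has the law of $W$. Lemma A.2(b) with $y=12t$ shows that, on $G_v^-$ and outside an event of probability $e^{-12t}$,

$$
\|\Delta_v(zW)x\|_2\le(24\sqrt2+44\sqrt{12})\rho_v\le190\rho_v .
$$

Since $8\cdot190+2\le C_0$, a union bound gives $\mathbb P(G_v^-\setminus G_v)\le8e^t25^te^{-12t}\le e^{-5t}$. In particular,

$$
\mathbb P(G_o^c)\le2e^{-4t}\le\Bigl(\frac{\sigma}{\lambda nM}\Bigr)^2. \tag{12}
$$

**Step 4: From the projector to $S$.** Let $\Psi=M^{-1}\sum_\ell T_\ell^+$. By Proposition 2.1, $\Pi_o\Psi\Pi_o=S^+$. On $G_o$, Lemma A.1(a) gives $\|\hat\Psi-\Psi\|_2\le2r_\ell/\lambda$, so $\|\hat\Psi\|_2\le2/\lambda$. It also shows that $\hat\Psi$ is Lipschitz in $W$, in Frobenius norm, with constant $16/(\lambda^2\sqrt M)$. Write

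$$
X=\hat\Pi_o\hat\Psi\hat\Pi_o-S^+=\Delta_o\hat\Psi\hat\Pi_o+\Pi_o\hat\Psi\Delta_o+\Pi_o(\hat\Psi-\Psi)\Pi_o .
$$

By (6), $\|X\|_2\le(6r_o+2r_\ell)/\lambda\le0.06/(\kappa\lambda)$. The nonzero eigenvalues of $S^+$ have modulus at least $1/(\kappa\lambda)$. Lemma A.1(a) therefore gives

$$
\|\tilde S-S\|\le16\kappa^2\lambda^2\|X\|
$$

in both norms. In particular $\|\tilde S\|_2\le2\kappa\lambda$, so $\hat S=\operatorname{Re}\tilde S$ on $G_o$.

By (8), $N\le M$ and Lemma A.1(a), the map $W\mapsto\tilde S-S$ is Lipschitz on $G_o$ with constant $C\kappa^2/\sqrt N$. It is holomorphic and vanishes at zero. Lemma A.2(a) yields

$$
\mathbb E[\langle\Phi,\hat S-S\rangle^2\mathbf 1_{G_o}]\le C\kappa^4\sigma^2/N .
$$

For the Frobenius norm, Lemma A.1(c) gives

$$
\|X\|_F\le\frac{24}\lambda\|\Delta_o\Pi_o\|_F+\|\Pi_o(\hat\Psi-\Psi)\Pi_o\|_F .
$$

Apply (11) to an orthonormal basis of $\operatorname{col}(S)$, and apply Lemma A.2(a) to the $d_0^2$ coordinates of the last term. This gives

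$$
\mathbb E[\|\hat S-S\|_F^2\mathbf 1_{G_o}]\le C\kappa^4\sigma^2d_0\Bigl(\frac n{\tilde M}+\frac{\xi_hd}N+\frac{d_0}M\Bigr),
$$

where $d_0/M\le n/\tilde M$. Outside $G_o$ we have $\|\hat S-S\|_F^2\le9n\kappa^2\lambda^2$. By (12), this event adds at most $9\kappa^2\sigma^2/M$ to either risk. ∎

### A.4 Section 5 proofs (Regular hierarchies)

*Proof of Corollary 5.1.* At height $j$ we have $\tilde M_v=b^j$ and $N_v=\beta^j$, and $g_v=\beta/b$ at every internal vertex. The left side of Assumption 3 is at most

$$
\frac{b^2\sigma}{\beta^2\lambda}\sum_{j=0}^h\bigl(\sqrt n\,b^{-j/2}+\sqrt t\,\beta^{-j/2}\bigr).
$$

So (3) implies Assumption 3, and the rate follows from Theorems 4.1 and 4.2. If $\beta>1$, the sum in (3) is bounded. The condition on $n$ gives $t\le Cn+\log(\lambda/\sigma)$, so a large enough $\lambda/(\sigma\sqrt n)$ implies (3). ∎

*Proof of Corollary 5.2.* Here $t=O(\log n)$ and $\beta^{-h}=n^{\alpha\log(1/\beta)+o(1)}$. In case 1, condition (3) holds for large $n$, and the Frobenius bound of Theorem 4.2 is $o(\lambda^2)$. Also $\|S\|_F\ge\lambda$, since $\|S^+\|_2\le1/\lambda$ by Proposition 2.1. In case 2, $\lambda^2N\to0$, and the total variation bound in Theorem 4.1 applies. ∎

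### A.5 Technical lemmas

**Lemma A.1 (Perturbation).** *Let $B$ be real symmetric, with nonzero eigenvalues of modulus at least $g$, and let $P$ project onto its kernel. Let $X,X'$ be complex matrices with operator norms at most $r\le g/4$. Write $\|\cdot\|$ for either the operator or the Frobenius norm.*

*(a) We have $\mathsf P_g(B)=P$ and $\mathsf I_g(B)=B^+$. Both maps are holomorphic near $B+X$, and*

$$
\|\mathsf P_g(B+X)-\mathsf P_g(B+X')\|\le\frac8g\|X-X'\|,\qquad
\|\mathsf I_g(B+X)-\mathsf I_g(B+X')\|\le\frac{16}{g^2}\|X-X'\|.
$$

*(b) Define $\operatorname{Rem}(X)=\mathsf P_g(B+X)-P+B^+XP+PXB^+$. Then, for any $x$ with $Px=x$,*

$$
\|\operatorname{Rem}(X)-\operatorname{Rem}(X')\|_F\le\frac{24r}{g^2}\|X-X'\|_F,\qquad
\|\operatorname{Rem}(X)x\|_2\le\frac{8r}{g^2}\|Xx\|_2 .
$$

*(c) Let $\Pi$ be a real orthogonal projector, and let $\Pi+\Delta$ be complex symmetric and idempotent. Then $\Pi\Delta\Pi=-\Pi\Delta^2\Pi$. If $\|\Delta\|_2\le1/2$, then $\|\Delta\|\le4\|\Delta\Pi\|$.*

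*Proof.* On the circle $|z|=g/2$, let $R_X=(zI-B-X)^{-1}$ and $R=R_0$. Then $\|R\|_2\le2/g$ and $\|R_X\|_2\le4/g$. Part (a) follows from the residue theorem and the identity $R_X-R_{X'}=R_X(X-X')R_{X'}$.

For (b), the residue of $RXR$ at zero is $-B^+XP-PXB^+$. With $H=X-X'$, the difference of the remainders is therefore $(2\pi\mathrm i)^{-1}$ times the contour integral of

$$
R_XHR_{X'}-RHR=(R_X-R)HR_{X'}+RH(R_{X'}-R).
$$

Since $\|R_X-R\|_2\le8r/g^2$, and likewise for $X'$, the first bound follows. The second follows from $\operatorname{Rem}(X)=(2\pi\mathrm i)^{-1}\oint R_XXRXR\,dz$ and $Rx=x/z$.

For (c), idempotence gives $\Delta=\Pi\Delta+\Delta\Pi+\Delta^2$. Multiplying by $\Pi$ on both sides gives the identity. Taking norms, and using $\Pi\Delta=(\Delta\Pi)^\top$, gives the inequality. ∎

The next lemma combines the mean value argument of Stefanski (1989) with Gaussian concentration. Koltchinskii and Lounici (2016) used concentration in a similar way for spectral projectors.

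**Lemma A.2 (Complex Gaussian noise).** *Let $W$ be as in Section A.3, and let $G$ be compact and balanced.*

*(a) If a scalar function $F$ is holomorphic near $G$ and $F(0)=0$, then $\mathbb E[F\mathbf 1_G]=0$. If $F$ is also $L$-Lipschitz on $G$, then $\mathbb E[|F|^2\mathbf 1_G]\le4\sigma^2L^2$.*

*(b) If $\mathbb P(G)\ge1/2$ and $f$ is real and $L$-Lipschitz on $G$, then for $y\ge1$,*

$$
\mathbb P\Bigl\{W\in G,\ f(W)>\bigl(2\,\mathbb E[f^2\mathbf 1_G]\bigr)^{1/2}+4\sigma L\sqrt y\Bigr\}\le e^{-y}.
$$

*Proof.* Both $G$ and the law of $W$ are invariant under multiplication by $e^{\mathrm i\theta}$. For $W\in G$, the average of $F(e^{\mathrm i\theta}W)$ over $\theta$ is $F(0)=0$. This proves the first claim.

A real $L$-Lipschitz function $f$ on $G$ has the $L$-Lipschitz extension $\tilde f(W)=\inf_{W'\in G}\{f(W')+L|W-W'|\}$. Let $m=\mathbb E\tilde f$. The noise $W$ is a $\sqrt2\sigma$-Lipschitz image of a standard Gaussian vector. The Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.6) give

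$$
\operatorname{Var}\tilde f\le2\sigma^2L^2,\qquad \mathbb P\{\tilde f>m+2\sigma L\sqrt y\}\le e^{-y}.
$$

If $f$ is the real or imaginary part of $F$, then $\mathbb E[f\mathbf 1_G]=0$. Hence $\mathbb E[f^2\mathbf 1_G]\le\mathbb E[(f-m)^2\mathbf 1_G]\le2\sigma^2L^2$, which proves (a).

For (b), write $m\,\mathbb P(G)=\mathbb E[f\mathbf 1_G]-\mathbb E[(\tilde f-m)\mathbf 1_G]$. Cauchy–Schwarz gives $m\le(2\,\mathbb E[f^2\mathbf 1_G])^{1/2}+2\sigma L$, and the tail bound completes the proof. ∎

The last lemma is a standard local packing argument for subspaces (compare Cai et al., 2013). It uses the Le Cam and Fano inequalities (Tsybakov, 2009, Chapter 2).

**Lemma A.3 (Packing).** *Suppose that each $(k+m)\times k$ matrix $Y$ with orthonormal columns indexes a model in $\mathcal F$, with law $\mathbb P_Y$ and shared component $S_Y$, and that*

$$
\|S_Y-S_{Y'}\|_F=\lambda\|YY^\top-Y'Y'^\top\|_F,\qquad \operatorname{KL}(\mathbb P_Y,\mathbb P_{Y'})\le\frac{2\nu\lambda^2}{\sigma^2}\|Y-Y'\|_F^2 .
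$$

*Then, for a universal constant $c_2>0$,*

$$
\mathcal R_L\ge c_2\min\{\sigma^2/\nu,\lambda^2\},\qquad \mathcal R_F\ge c_2\min\{km\sigma^2/\nu,(k\wedge m)\lambda^2\}.
$$

*Proof.* For $\Gamma\in\mathbb R^{m\times k}$ with $\|\Gamma\|_2\le1$, let $Y_\Gamma=\binom{I}{\Gamma}(I+\Gamma^\top\Gamma)^{-1/2}$ and $P_\Gamma=Y_\Gamma Y_\Gamma^\top$. Then

$$
\|Y_\Gamma-Y_0\|_F^2=2k-2\operatorname{tr}(I+\Gamma^\top\Gamma)^{-1/2}\le\|\Gamma\|_F^2 .
$$

The identity $[-\Gamma'\ \ I]\,(P_\Gamma-P_{\Gamma'})\binom I\Gamma=\Gamma-\Gamma'$ gives $\|P_\Gamma-P_{\Gamma'}\|_F\ge\|\Gamma-\Gamma'\|_F/2$.

First compare $0$ with $\Gamma=\delta e_1e_1^\top$, where $\delta^2=\min\{1,\sigma^2/(4\nu\lambda^2)\}$. The divergence is at most $1/2$, and the shared components are at least $\lambda\delta/2$ apart. Le Cam's inequality, applied to the contrast proportional to their difference, gives the bound on $\mathcal R_L$. Since $\mathcal R_F\ge\mathcal R_L$, it also gives the bound on $\mathcal R_F$ when $km$ is at most a universal constant.

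Now let $km$ be large. At least half of all $m\times k$ sign matrices have operator norm at most $C\sqrt{k\vee m}$ (Vershynin, 2018, Section 4.4). By Hoeffding's inequality, a Hamming ball of radius $km/4$ contains at most a fraction $e^{-km/8}$ of all sign matrices. Greedy selection thus gives at least $e^{km/8}/2$ sign matrices that satisfy the norm bound and have pairwise Hamming distances above $km/4$.

Multiply them by $\delta$, where

$$
\delta^2=\min\Bigl\{\frac1{C^2(k\vee m)},\ \frac{\sigma^2}{64\nu\lambda^2}\Bigr\}.
$$

The divergences from $\mathbb P_{Y_0}$ are then at most $km/32$. The squared distances between the shared components are at least $\lambda^2\delta^2km/4$. Fano's inequality completes the proof. ∎
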